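# Weighted Set Cover with Low Shallow Cell Complexity via Repeated LP Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Chan, Grant, Könemann, and Sharpe proved that weighted set cover has a randomized, LP-relative $O(\max\{1,\log\phi\})$-approximation on instances of shallow cell complexity $n\phi(n)k^c$, where $\phi$ is non-decreasing and $c$ is constant. We give a short, self-contained proof of this theorem. The algorithm solves the LP, samples sets in proportion to their LP values, deletes the covered elements, and repeats. We show that each round halves the LP value in expectation, by building a cheap fractional cover of the remaining elements from a second, imaginary sample. No clustering of elements, concentration inequality, packing lemma, or $\epsilon$-net theorem is needed. Under the same hypotheses, a variant of the argument sharpens the expected ratio to $(1+o(1))\ln\phi$ as $\phi\to\infty$.

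## 1 Introduction

A *weighted set cover* instance consists of a set $X$ of $M$ elements and a family $\mathcal S$ of $N$ subsets whose union is $X$, with weights $w_S\ge 0$. We seek a lightest subfamily that covers $X$. For $Y\subseteq X$, let

$$\text{(SC-LP)}\qquad \mathrm{lp}(Y)=\min\Big\{w^Tx \;:\; \sum_{S\ni e}x_S\ge 1\ \text{ for all } e\in Y,\quad x\ge 0\Big\}.$$

The feasible vectors $x$ are the *fractional covers* of $Y$. Every cover of $X$ weighs at least $\mathrm{lp}(X)$.

For unit weights, fractional covers can be rounded using $\epsilon$-nets [4, 9], and small nets exist for geometric objects of low union complexity [8]. The corresponding bounds in terms of shallow cell complexity now have short proofs and simple algorithms [13, 12, 1]. These rest on packing lemmas, and they bound the number of sets chosen rather than their weight.

Varadarajan [16] handled weights by *quasi-uniform sampling*. Chan, Grant, Könemann, and Sharpe [6] refined his method to obtain the theorem below, and recent work still invokes their algorithm (e.g., [2]). We know of no proof of the weighted theorem that departs from this method.

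The proof in [6] replaces the LP solution by a large multiset of sets and thins it through many phases. Each phase must keep very nearly half of the sets containing each element, since a constant-factor loss would compound. This calls for a peeling procedure that groups elements into clusters, a Chernoff bound with a bias tuned to the phase, and an estimate of the product of the biases. In our proof every round starts from a fresh LP solution and uses the same sampling rate, so none of these steps arises.

### 1.1 Cell complexity and the main theorem

For $Q\subseteq\mathcal S$ and $e\in X$, write $Q(e)=\{S\in Q: e\in S\}$. The *cells* of $Q$ are the distinct non-empty families $Q(e)$, and the *depth* of a cell is its cardinality. Cells thus correspond to the distinct non-zero rows of the element–set incidence matrix restricted to the columns $Q$.

**Definition 1.1.** *An instance has* shallow cell complexity (SCC) $f$ *if, for all $1\le k\le n\le N$, every subfamily of $n$ sets has at most $f(n,k)$ cells of depth at most $k$.*

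This is the definition of [6], except that we do not count the zero row, which only weakens the hypothesis.

**Theorem 1.1** (Chan, Grant, Könemann, and Sharpe [6])**.** *Let $\phi$ be non-decreasing and let $c\ge0$ be a constant. There is a randomized polynomial-time algorithm that, given an instance with SCC $n\phi(n)k^c$, returns a cover of expected weight $O(1+\ell)\cdot\mathrm{lp}(X)$, where*

$$\ell=\ln\max\{1,\phi(\min\{M,N\})\}.$$

Throughout, hidden constants depend only on $c$. Section 2 contains the whole proof. Section 3, which is not needed for Theorem 1.1, determines the leading constant.

**Theorem 1.2.** *Under the hypotheses of Theorem 1.1, the algorithm of Section 2 returns a cover of expected weight at most $\big(\ell+O(\log(\ell+2))\big)\cdot\mathrm{lp}(X)$.*

**Origins of the ideas.** Comparing a sample with an independent copy is the double sampling method of Vapnik and Chervonenkis [15] and Haussler and Welzl [10]. Enlarging the second sample to improve constants, as in Section 3, is an idea of Komlós, Pach, and Woeginger [11].

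Alternating LP solving with sampling is the iterative randomized rounding of Byrka et al. [5]. The closest algorithm we know is the iterated LP sampling of the preprint [17], which pierces axis-parallel rectangles and also relies on a geometric decrease of the LP value.

Lemma 2.2 is a weighted counterpart of the averaging step in [6, Lemma 2.1]. Counting above weight thresholds, as in its proof, is used for independent set in [3, Appendix A], following Chan and Har-Peled [7].

The step we believe to be new is the proof of Lemma 2.1, which turns the second sample into a fractional cover of the elements missed by the first.

### 1.2 Applications

Chan et al. combine Theorem 1.1 with bounds on cell complexity to obtain constant-factor approximations for weighted disk cover and for capacitated covering with network matrices, among other problems. Those deductions are unchanged and give randomized algorithms.

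Their paper also discusses derandomization, which we do not reprove. Their rounding solves a single LP and bounds the probability of selecting each individual set. Ours solves several LPs and bounds the expected total weight, which is what Theorem 1.1 asserts.

## 2 Proof of Theorem 1.1

A basic optimal solution of (SC-LP) for $X$ has at most $M$ non-zero entries. Discarding the sets outside its support preserves $\mathrm{lp}(X)$ and the SCC bound, so we may assume $N\le M$. Put $\Phi=e^{\ell}\ge\phi(N)$. Then, for every $Q\subseteq\mathcal S$ and every integer $k\ge1$,

$$Q\text{ has at most }\Phi k^c|Q|\text{ cells of depth at most }k. \tag{2.1}$$

(For $k>|Q|$ this follows from the case $k=|Q|$.) The algorithm has one parameter, a positive integer $b$.

---

**Figure 1.** Repeated LP sampling.

1. Set $Y\leftarrow X$.
2. Repeat $t=1+\lceil\log_2M\rceil$ times:
   - Compute an optimal fractional cover $x$ of $Y$.
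   - Select each set $S$ independently with probability $\min\{1,bx_S\}$.
   - Delete from $Y$ the elements of the selected sets.
3. For each element still in $Y$, select a cheapest set containing it.

---

The selected sets always form a cover. The bound on their weight comes from the following lemma.

**Lemma 2.1.** *Let $x$ be a fractional cover of $Y\subseteq X$. Let $R$ contain each set $S$ independently with probability $p_S=\min\{1,bx_S\}$, and let $Y'$ consist of the elements of $Y$ not covered by $R$. Then*

$$E[\mathrm{lp}(Y')]\le\delta\cdot w^Tx,\qquad\text{where}\quad \delta=2\Phi\sum_{k\ge b}k^{c+2}2^{-k}.$$

We first deduce the theorem. Since $k^{c+2}2^{-k}=O((2/3)^k)$, we have $\delta=O(\Phi\,(2/3)^b)$. Hence some $b=O(1+\ell)$ gives $\delta\le1/2$.

Let $Y_i$ be the value of $Y$ after $i$ rounds. By the lemma and induction, $E[\mathrm{lp}(Y_i)]\le\delta^i\,\mathrm{lp}(X)$. Given $Y_i$, the next round has expected cost at most $b\cdot\mathrm{lp}(Y_i)$. In step 3, the LP constraint of each remaining element shows that its cheapest set weighs at most $\mathrm{lp}(Y_t)$. The expected total weight is therefore at most

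$$\Big(b\sum_{i\ge0}\delta^i+M\delta^t\Big)\mathrm{lp}(X)\;\le\;\Big(\frac{b}{1-\delta}+1\Big)\mathrm{lp}(X)\;\le\;(2b+1)\,\mathrm{lp}(X). \tag{2.2}$$

Neither $\phi$ nor $c$ need be known: run Figure 1 for $b=1,\dots,N$ and keep the lightest cover. If the desired $b$ exceeds $N$, the run with parameter $N$ already meets the bound. Indeed, every element lies in a set with $x_S\ge1/N$, so that run covers $X$ in its first round, at expected cost at most $N\cdot\mathrm{lp}(X)$. The running time is polynomial, and only Lemma 2.1 remains to be proved.

### 2.1 One sample halves the LP value

For a cell $T$, let $\mu(T)$ be the weight of its cheapest set. For a family $Q$, let $w(Q)$ be its total weight. Cell complexity enters the proof only through the next inequality.

**Lemma 2.2.** *For every $Q\subseteq\mathcal S$ and integer $k\ge1$, the sum of $\mu(T)$ over the cells $T$ of $Q$ of depth at most $k$ is at most $\Phi k^c\,w(Q)$.*

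*Proof.* For $\theta\ge0$, let $Q_\theta=\{S\in Q:w_S>\theta\}$. A cell $T=Q(e)$ with $\mu(T)>\theta$ is contained in $Q_\theta$, so $T=Q_\theta(e)$ is also a cell of $Q_\theta$. By (2.1), at most $\Phi k^c|Q_\theta|$ cells in the sum have $\mu(T)>\theta$. Integrate over $\theta\in[0,\infty)$ and use $\int_0^\infty|Q_\theta|\,d\theta=w(Q)$. ∎

*Proof of Lemma 2.1.* Let $R'$ be an independent copy of $R$, and let $Q=R\cup R'$. Call a cell $T$ of $Q$ *missed* if $T\cap R=\emptyset$ and $|T|\ge b$.

Define a vector $z\ge0$ indexed by $\mathcal S$ as follows. Start from $z=0$, and let every missed cell $T$ add $|T|-b+1$ to the coordinate of its cheapest set, with ties broken in a fixed order. Now average out the second sample:

$$y=E[\,z\mid R\,].$$

**Claim 1.** *The vector $y$ is a fractional cover of $Y'$.*

Fix $R$ and $e\in Y'$. The family $Q(e)=R'(e)$ is disjoint from $R$. If it has at least $b$ members, then it is a missed cell, and its cheapest set contains $e$. Thus

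$$\sum_{S\ni e}z_S\;\ge\;|R'(e)|-b+1.$$

This also holds when $|R'(e)|<b$, since the right side is then at most zero.

Because $R$ does not cover $e$, no set containing $e$ has $p_S=1$. Hence $E|R'(e)|=b\sum_{S\ni e}x_S\ge b$. Averaging over $R'$ gives $\sum_{S\ni e}y_S\ge1$.

**Claim 2.** *$E[w^Ty]\le\delta\cdot w^Tx$.*

This time fix $Q$, which fixes its cells. Given $Q$, its members belong to $R$ independently, each with probability $p_S/(2p_S-p_S^2)\ge1/2$. A cell of depth $k\ge b$ is therefore missed with probability at most $2^{-k}$, and in that case it contributes $(k-b+1)\mu(T)\le k\,\mu(T)$ to $w^Tz$. Applying Lemma 2.2 for each $k$,

$$E[\,w^Tz\mid Q\,]\;\le\;\sum_{k\ge b}k\,2^{-k}\cdot\Phi k^c\,w(Q).$$

The claim follows from $E[w^Ty]=E[w^Tz]$, from $E[w(Q)]\le2b\,w^Tx$, and from $b\le k$ in every term.

The two claims give $E[\mathrm{lp}(Y')]\le E[w^Ty]\le\delta\cdot w^Tx$. ∎

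This completes the proof of Theorem 1.1. The algorithm never computes $R'$, $z$, or $y$, since re-solving the LP does at least as well.

## 3 Remark on the leading constant

Using $b$ imaginary samples instead of one improves the base of the exponential in Lemma 2.1.

**Lemma 3.1.** *Lemma 2.1 also holds with $\delta=C\,\Phi\,b^{2c+5}e^{-b}$, where $C$ depends only on $c$.*

*Proof.* Let $R_0=R$, and let $R_1,\dots,R_b$ be independent copies of $R$. Let $Q$ be the union of these $b+1$ samples, and let $m_S$ be the number of them that contain $S$. For $T\subseteq Q$, put $m(T)=\sum_{S\in T}m_S\ge|T|$.

Call a cell $T$ of $Q$ missed if $T\cap R=\emptyset$ and $m(T)\ge b^2$. Define $z$ and $y$ as before, except that a missed cell now adds $m(T)-b^2+1$.

For $e\in Y'$ we have $\sum_{S\ni e}z_S\ge m(Q(e))-b^2+1$, and

$$E[\,m(Q(e))\mid R\,]=b\sum_{S\ni e}p_S\ge b^2.$$

So $y$ is a fractional cover of $Y'$.

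Now condition on the vector $m$. The sets avoid $R$ independently, and by symmetry $S$ does so with probability $1-m_S/(b+1)\le e^{-m_S/(b+1)}$. A cell with $m(T)=k$ has depth at most $k$ and is missed with probability at most $e^{-k/(b+1)}$. Lemma 2.2 and $E[w(Q)]\le(b+1)b\,w^Tx$ give

$$E[w^Ty]\;\le\;(b+1)b\,\Phi\,w^Tx\sum_{k\ge b^2}k^{c+1}e^{-k/(b+1)}.$$

Write $k=b^2+i$. Then $k\le b^2(1+i/b)$ and $k/(b+1)\ge b-1+i/(2b)$. The sum is therefore at most

$$e^{1-b}\,b^{2c+2}\sum_{i\ge0}(1+i/b)^{c+1}e^{-i/(2b)}=O(b^{2c+3}e^{-b}),$$

where the last step groups the terms into blocks of $b$. ∎

*Proof of Theorem 1.2.* Take $b=\lceil\ell+K\ln(\ell+2)\rceil$. Then $\Phi e^{-b}\le(\ell+2)^{-K}$ and $b+1\le(K+1)(\ell+2)$. For a large enough constant $K=K(c)$, Lemma 3.1 thus gives $\delta\le1/(b+1)$. By (2.2), the expected weight is at most $(b+2)\,\mathrm{lp}(X)$. The case $b>N$ is handled as in Section 2. ∎

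The coefficient of $\ell$ is best possible unless $\mathrm{NP}=\mathrm{RP}$. If every set has at most $\Delta$ elements, then any $n$ sets have at most $n\Delta$ cells, so we may take $\phi=\Delta$ and $c=0$. Trevisan [14] showed that such instances are NP-hard to approximate within $\ln\Delta-O(\ln\ln\Delta)$.
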